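# LIMITS OF SPARSITY FOR CLASSIFICATION WITH POLYNOMIAL KERNELS AND $l^1$-COEFFICIENT REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how sparse the classifiers produced by $l^1$-coefficient regularization with the kernel $(1+xu)^d$ on $[0,1]$ can be. We assume noisy labels, a regular marginal distribution, and a degree growing like a sufficiently small power of the sample size. The least square loss is covered, and so is the hinge loss when no constant classifier is optimal. For every regularization parameter $\lambda\to0$, at least $(1/6-o(1))d$ coefficients are nonzero with probability tending to one. For $\lambda=e^{-\kappa d+o(d)}$, the selected sample points have a limit distribution given by an obstacle problem. It depends on $\kappa$, but neither on the loss nor on the distribution of the data. Their number is $(1+o(1))d$ exactly when $\kappa\ge\log 19.62\ldots$, which includes the choice $\lambda=e^{-4d}$ of Tong, Chen and Yang. We also show that the base $18$ in their coefficient bound for Bernstein-Kantorovich polynomials can be lowered to $5+2\sqrt6$ and no further.

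*Key words and phrases*: Classification, Coefficient regularization, Polynomial kernels, Sparsity, Logarithmic potential.

## 1. INTRODUCTION

We study the coefficients of binary classifiers learned with polynomial kernels and an $l^1$-regularizer. Let $X=[0,1]$, and let $\rho$ be a probability measure on $X\times\{-1,1\}$ with marginal distribution $\rho_X$ and regression function $f_\rho(x)=\mathrm E(y|x)$. A sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from $\rho$.

**Definition 1.1.** A classifying loss is a convex function $V:\mathbb R\to[0,\infty)$ which has smallest zero $1$ and has a derivative $V'(0)<0$ at the origin.

The standard examples are the hinge loss $V_h(t)=\max\{1-t,0\}$ and the least square loss $V_{ls}(t)=(1-t)^2$. Write
$$\mathcal E(f)=\int V(yf(x))\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^mV(y_if(x_i)),\qquad K_u(x)=(1+xu)^d .$$
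Following the work of Zhou and Jetter [11] on the Hilbert norm regularizer, Tong, Chen and Yang [10] analyzed the classifier $sgn(f_{\mathbf z,\lambda})$, where
$$f_{\mathbf z,\lambda}=\sum_{i=1}^ma_iK_{x_i},\qquad a\in\arg\min_{a\in\mathbb R^m}\Big\{\mathcal E_{\mathbf z}\Big(\sum_ia_iK_{x_i}\Big)+\lambda\|a\|_1\Big\}.\tag{1.1}$$
We call $x_i$ a *center* if $a_i\ne0$. Let $\Omega_{\mathbf z}(f)$ be the least value of $\|a\|_1$ over all representations $f=\sum a_iK_{x_i}$.

The key result of [10] is that, with high confidence, $\Omega_{\mathbf z}(B_d(f))\le2\cdot18^d$ for the Bernstein-Kantorovich polynomial $B_d(f)$ of any $|f|\le1$. It leads to learning rates for $\lambda=e^{-4d}$. This raises two questions. How large must the coefficients be? And can the learning rates be supplemented by the sparsity one expects of an $l^1$-regularizer, for this or any other $\lambda$? We answer them under the following assumptions.

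**(A1)** $\rho_X$ has a bounded density and satisfies condition $L_\tau$ of [10]: for some $\tau\ge1$ and $c_\tau>0$, $\rho_X((x-r,x+r))\ge c_\tau r^\tau$ for all $x\in X$, $0<r\le1$. Moreover $\sup|f_\rho|<1$.

**(A2)** Either $V=V_{ls}$, or $V$ is a nonincreasing Lipschitz classifying loss and no constant function minimizes $\mathcal E$.

**(A3)** As $m\to\infty$, we have $\lambda\to0$, $d^{2\tau}\log m=o(m)$, and $d\ge m^\theta$ for some fixed $\theta>0$.

The conditions on $\rho_X$ are those of [10, Theorem 4.1], and the parameters $d\asymp m^{1/(1+2\tau)}$, $\lambda=e^{-4d}$ used there satisfy (A3). For $V_h$, (A2) says that $f_\rho$ takes both signs with positive probability.

For $\kappa\ge0$, let $U_\kappa$ be the largest subharmonic function on $\mathbb C$ such that
$$U_\kappa\le0\ \text{ on }X,\qquad U_\kappa(w)\le\tfrac12\log(1+|w|^2)+\tfrac\kappa2\ \text{ on }\mathbb C.\tag{1.2}$$
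Let $\omega_\kappa$ be the restriction to $X$ of its Riesz measure. Our main result, Theorem 4.1, says that under (A1)-(A3), if $\lambda=e^{-\kappa d+o(d)}$, then
$$\frac1d\sum_{a_i\ne0}\delta_{x_i}\to\omega_\kappa,\qquad \|a\|_1^{1/d}\to\min\{e^\kappa,\Gamma\},\qquad\Gamma=19.62\ldots,$$
in probability. The mass of $\omega_\kappa$ is at least $1/6$, and it equals $1$ exactly when $e^\kappa\ge\Gamma$. So to first order the centers do not depend on the classification problem. This holds even for a Bayes rule with one threshold, which two centers would represent exactly. The results concern the coefficients, and give no new bound on the misclassification error.

Earlier results on sparsity are of a different kind. Representer theorems [1] give a solution of (1.1) with at most $d+1$ centers. Steinwart [9] proved lower bounds on the number of support vectors for a fixed universal kernel with the Hilbert norm regularizer. Shi, Huang, Feng and Suykens [8] studied upper bounds on the number of nonzero coefficients for $l^q$-coefficient regularization. Duval and Peyré [2] located the support when the target is sparse and the noise is small. We know of no earlier lower bound or limit law for the centers of (1.1). The closest results in spirit are Kadec's theorem on alternation points [5] and Kuijlaars' description of the eigenvalues found by the Lanczos method [6].

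We borrow the dual polynomial from sparse recovery (see [2]), the union bound from sample compression [3], and standard tools from potential theory [4, 7]. There are two main new steps. A perturbation of a few labels shows that the coefficients reach their largest possible exponential order. An extremal argument then shows that such coefficients must change sign with distribution $\omega_\kappa$.

## 2. COEFFICIENT NORMS AND LIMIT MEASURES

Let $\mathcal P_d$ be the real polynomials of degree at most $d$, $\|\cdot\|_\infty$ the uniform norm on $X$, and $T_d$ the Chebyshev polynomial. A set is $\Delta$-dense if every point of $X$ is at distance less than $\Delta$ from it. By Markov's inequality, $h\in\mathcal P_d$ keeps its sign and half its modulus within distance $1/(4d^2)$ of a maximum point of $|h|$ on $X$.

Recall that $B_d(f)=\sum_{k=0}^db_kp_{d,k}$, where $p_{d,k}(x)=\binom dkx^k(1-x)^{d-k}$ and $b_k$ is the mean of $f$ on $[\frac k{d+1},\frac{k+1}{d+1}]$. Since $T_d(5)\sim\frac12(5+2\sqrt6)^d$, the following is the sharp form of [10, Theorem 2.1].

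**Theorem 2.1.** *If $\{x_i\}$ is $1/(4d^2)$-dense, then*
$$T_d(5)\le\sup_{|f|\le1}\Omega_{\mathbf z}(B_d(f))\le2T_d(5).$$

*Proof.* As in [10], $K_u=\sum_k(1+u)^kp_{d,k}$. The vector $(b_k)$ ranges over $[-1,1]^{d+1}$. By linear programming duality, the supremum equals the maximum of $\sum|c_k|$ over all $Q(v)=\sum_{k\le d}c_kv^k$ with $|Q(1+x_i)|\le1$ for every $i$.

The polynomial $Q_0(v)=T_d(2v-3)$ is feasible. Its zeros are positive, so it gives the value $|Q_0(-1)|=T_d(5)$.

Any feasible $Q$ satisfies $|Q|\le2$ on $[1,2]$. Expand $Q$ and $Q_0$ in the Lagrange basis $\ell_0,\dots,\ell_d$ at the points $v_0<\dots<v_d$ of $[1,2]$ with $Q_0(v_j)=(-1)^{d-j}$. The $k$th coefficient of $\ell_j$ has sign $(-1)^{j+k}$. Hence $|c_k|$ is at most twice the modulus of the $k$th coefficient of $Q_0$. ∎

The reproducing kernel inner product on $\mathcal P_d$ is $\langle\sum b_kx^k,\sum c_kx^k\rangle_K=\sum b_kc_k/\binom dk$, and $\langle h,K_u\rangle_K=h(u)$. Put $\psi(w)=\frac12\log(1+|w|^2)$. The Cauchy-Schwarz inequality and the identity $\|h\|_K^2=\frac{d+1}\pi\int_{\mathbb C}|h|^2(1+|w|^2)^{-d-2}dA$ give
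$$\sup_{\mathbb C}|h|e^{-d\psi}\le\|h\|_K\le\sqrt{d+1}\,\sup_{\mathbb C}|h|e^{-d\psi}.\tag{2.1}$$

The Green function $g$ of $X$ with pole at infinity satisfies $\cosh g(w)=|w|+|w-1|$. Since $\cosh g\ge1+g^2/2$,
$$g(w)\le2\sqrt{\mathrm{dist}(w,X)},\qquad g(x+iy)\le\frac{|y|}{\sqrt{x(1-x)}}\quad(0<x<1).\tag{2.2}$$
On $|w|=t$ the function $g$ is largest at $-t$. Differentiation then shows that $g-\psi$ is largest at $-t_*$, where $t_*=2.2055\ldots$ is the real root of $t^3=2t^2+1$. Set
$$\kappa_*=2\max(g-\psi),\qquad\Gamma=e^{\kappa_*}=\frac{(\sqrt{t_*}+\sqrt{1+t_*})^4}{1+t_*^2}=19.62\ldots$$
Thus $\kappa_*\approx2.977$. The Bernstein-Walsh inequality and (2.1) yield
$$|h(w)|\le\|h\|_\infty e^{dg(w)},\qquad\|h\|_K\le\sqrt{d+1}\,\Gamma^{d/2}\|h\|_\infty\qquad(h\in\mathcal P_d).\tag{2.3}$$

Denote by $\mu_v$ the Riesz measure of a subharmonic function $v$, normalized so that $\mu_{\log|w|}=\delta_0$. By the maximum principle, every subharmonic function satisfying (1.2) is at most $g$. So $U_\kappa$ is the largest subharmonic minorant of the continuous function $\min\{g,\psi+\kappa/2\}$. It is nonnegative, vanishes on $X$, is invariant under conjugation, and equals $g$ for $\kappa\ge\kappa_*$.

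Let $G_\kappa$ be the component of the open set $\{U_\kappa<\psi+\kappa/2\}$ containing $(0,1]$. Poisson modification on a small disc in $G_\kappa\setminus X$ preserves (1.2). Hence $U_\kappa$ is harmonic on $G_\kappa\setminus X$.

The next lemma goes back to de la Vallée Poussin (cf. [7]).

**Lemma 2.1.** *If $v\le u$ are subharmonic, then $\mu_v\le\mu_u$ on the set $\{v=u>-\infty\}$.*

*Proof.* Let $D_t$ be the closed disc of radius $t$ about a point of this set. Jensen's formula gives $\int_0^r\mu_v(D_t)\frac{dt}t\le\int_0^r\mu_u(D_t)\frac{dt}t<\infty$ for all $r$. So $\mu_v(D_t)\le\mu_u(D_t)$ for arbitrarily small $t$. The Vitali-Besicovitch covering theorem and outer regularity complete the proof. ∎

**Proposition 2.1.** *The measures $\omega_\kappa$ are nondecreasing in $\kappa$, and*
$$\frac{2x\,dx}{3\pi\sqrt{1-x^4}}\le\omega_\kappa\le\omega_{\kappa_*}=\frac{dx}{\pi\sqrt{x(1-x)}}.$$
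*In particular $\omega_\kappa(X)\ge1/6$. Also $\omega_\kappa(X)=1$ if and only if $\kappa\ge\kappa_*$.*

*Proof.* Let $v(w)=\frac13g(\frac{1+w^2}2)$. Then $v=0$ on $X$ and $\cosh3v\le\sqrt{1+|w|^4}$. Hence
$$3v\le\operatorname{arsinh}|w|^2\le\sqrt2\log(1+|w|^2)\le3\psi .$$
So $v\le U_\kappa\le U_{\kappa'}\le g$ for $\kappa\le\kappa'$, with equality on $X$. The leftmost measure in the statement is $\mu_v|_X$, and Lemma 2.1 gives all the inequalities. If $\omega_\kappa(X)=1$, then $U_\kappa-g$ is subharmonic, nonpositive and zero on $X$. Thus $U_\kappa=g$, which forces $\kappa\ge\kappa_*$. ∎

We also need a standard minimum modulus estimate.

**Lemma 2.2.** *Let $h$ be a polynomial with $h(w_0)\ne0$ and $|h|\le e^M|h(w_0)|$ on $|w-w_0|\le4r$. Then $h$ has at most $2M$ zeros in $|w-w_0|\le2r$. If $|w-w_0|\le r$ and no zero lies within distance $\varrho\le r$ of $w$, then $|h(w)|\ge(\varrho/6r)^{2M}|h(w_0)|$.*

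*Proof.* By Jensen's formula the zeros $\zeta_1,\dots,\zeta_n$ in that disc satisfy $n\le M/\log2$. Put $h_1=h/\prod(w-\zeta_k)$ and $A=e^M|h(w_0)|(2r)^{-n}$. Then $|h_1|\le A$ on the large disc and $|h_1(w_0)|\ge e^{-M}A$. Harnack's inequality for $\log(A/|h_1|)$ gives $|h_1(w)|\ge e^{-3M}A$. Hence $|h(w)|\ge e^{-2M}(\varrho/2r)^n|h(w_0)|$. ∎

From here to the end of Section 3 we assume (A1)-(A3), that $m$ is large, and that
$$\min\Big\{\frac1d\log\frac1\lambda,\ \kappa_*\Big\}\to\kappa\in[0,\kappa_*].\tag{2.4}$$
Constants $C,c>0$ do not depend on $m$. We write $A\preceq B$ for $A\le e^{o(d)}B$. By (A3), $m^C\preceq1$.

Put $\Delta=1/(100d^2)$. For $B\subset\{1,\dots,m\}$ and $\mathbf e\in\{\pm1\}^B$, let $q_{B,\mathbf e}$ be the element of least $K$-norm in the compact convex set
$$\{h\in\mathcal P_d:\ \|h\|_\infty\le2,\ h(x_i)=e_i\text{ for }i\in B\},$$
whenever this set is nonempty.

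**Definition 2.1.** A sample is *good* if:

(i) for each label, the points carrying that label are $\Delta$-dense;

(ii) $|x_i-x_k|\ge m^{-3}$ for $i\ne k$;

(iii) whenever $|B|\le2d$ and $q_{B,\mathbf e}$ exists and is nonconstant, fewer than $d^{9/10}$ points $x_i$ with $i\notin B$ lie within $\exp(-d^{1/5})$ of a complex zero of $q_{B,\mathbf e}^2-1$.

**Proposition 2.2.** *The sample is good with probability tending to one.*

*Proof.* By (A1), (i) fails with probability at most $Cd^2\exp(-cmd^{-2\tau})$, and (ii) with probability at most $C/m$. The polynomial $q_{B,\mathbf e}$ is independent of $(x_i)_{i\notin B}$. So (iii) fails with probability at most
$$(2m+1)^{2d}\big(Cmd\,e^{-d^{1/5}}\big)^{d^{9/10}}.$$
All three bounds tend to zero by (A3). ∎

Below, $a$ is any minimizer in (1.1) and $p=f_{\mathbf z,\lambda}$. We call $p$ a minimizer as well.

**Proposition 2.3.** *For a good sample there are $s_i\in-y_i\,\partial V(y_ip(x_i))$ such that $q=\frac1{\lambda m}\sum s_iK_{x_i}$ satisfies $\|q\|_\infty\le2$, and $q(x_i)=sgn(a_i)$ at every center. Uniformly over good samples and minimizers,*
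$$\sum_i|s_i|\le Cm,\qquad\Big|\sum_is_ih(x_i)\Big|\le Cm\sqrt\lambda\,\|h\|_K\quad(h\in\mathcal P_d),\tag{2.5}$$
$$\|p\|_\infty\le Cm,\qquad\|a\|_1\preceq e^{\kappa d},\qquad\|p\|_K+\|q\|_K\preceq e^{\kappa d/2}.\tag{2.6}$$

*Proof.* The subgradient condition for (1.1) gives $s_i$ with $|q(x_i)|\le1$ for all $i$ and with the stated values at the centers. Density gives $\|q\|_\infty\le2$. Comparison with $a=0$ gives $\mathcal E_{\mathbf z}(p)+\lambda\|a\|_1\le V(0)$.

The bound on $\sum|s_i|$ is clear for a Lipschitz loss. For $V_{ls}$ it follows from $\sum s_i^2=4m\mathcal E_{\mathbf z}(p)$. Hence $\|q\|_K^2=\frac1{\lambda m}\sum s_iq(x_i)\le C/\lambda$. Since $\sum s_ih(x_i)=\lambda m\langle q,h\rangle_K$, this proves (2.5).

From $V(0)+V'(0)y_ip(x_i)\le V(y_ip(x_i))\le mV(0)$ we get $y_ip(x_i)\ge-Cm$. Within $\Delta$ of a maximum point of $|p|$ there is a sample point whose label is opposite to the sign of $p$. Therefore $\|p\|_\infty\le Cm$.

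Finally, $\|a\|_1\le V(0)/\lambda$, and $\|a\|_1=\langle p,q\rangle_K\preceq\Gamma^d$ by (2.3). Likewise $\|q\|_K^2\preceq\min\{1/\lambda,\Gamma^d\}$. Together with $\|p\|_K^2=\sum a_ip(x_i)\le\|a\|_1\|p\|_\infty$, these give (2.6). ∎

## 3. SPARSITY ANALYSIS

We first show that the bounds on $\|p\|_K$ and $\|a\|_1$ in (2.6) are attained. We then count the sign changes of $a$, and finally its nonzero entries.

### 3.1. Estimating $\|f_{\mathbf z,\lambda}\|_K$

We call the second alternative in (A2) the Lipschitz case.

**Lemma 3.1.** *In the Lipschitz case there is $\delta\in(0,1/8)$ such that, with probability tending to one, every minimizer has oscillation at least $\delta$ on $[2\delta,1-2\delta]$.*

*Proof.* Truncation of a function to $[-1,1]$ does not increase the loss. Polynomials are dense in $L^1_{\rho_X}$, so (A2) gives a fixed polynomial $f_0$ with $\mathcal E(f_0)<\min_{|b|\le1}\mathcal E(b)$. Its norm $\|f_0\|_K$ is bounded in $d$. Since $\sum s_ip(x_i)=\lambda m\|a\|_1\ge0$, convexity and (2.5) give
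$$\mathcal E_{\mathbf z}(p)\le\mathcal E_{\mathbf z}(f_0)+\frac1m\sum_is_i(f_0-p)(x_i)\le\mathcal E_{\mathbf z}(f_0)+C\sqrt\lambda .$$
If the oscillation is less than $\delta$, the truncation of $p$ is within $\delta$ of a constant $b\in[-1,1]$ on $[2\delta,1-2\delta]$. Then
$$\mathcal E_{\mathbf z}(p)\ge\mathcal E_{\mathbf z}(b)-C\delta-\tfrac Cm\#\{i:x_i\notin[2\delta,1-2\delta]\}.$$
For small fixed $\delta$, the law of large numbers makes these two inequalities incompatible with probability tending to one. ∎

For $V_{ls}$ put $\delta=1/10$. In both cases set $r_0=\delta/8$ and $\alpha=r_0^2/4$. Let $h^>$ denote the sum of the terms of $h$ of degree greater than $\alpha d$. Fix $0<\eta<\alpha^2$, and call a minimizer *degenerate* if
$$\|p^>\|_K\le e^{(\kappa/2-\eta)d}.$$

**Lemma 3.2.** *There is $c>0$ with the following property. Let two good samples have the same inputs, and the same labels outside an index set $F$ with $|F|\le8\sqrt d$. Let $p,\tilde p$ be degenerate minimizers for them, with multipliers $s,\tilde s$ from Proposition 2.3. Put $h=p-\tilde p$. Then*
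$$\min\{|s_k-\tilde s_k|,\ |h(x_k)|\}\le e^{-cd}\qquad\text{for all }k\notin F\text{ with }x_k\ge\delta .$$

*Proof.* For $|w|\ge r_0$ we have $|w|^2/(1+|w|^2)\ge2\alpha$. Hoeffding's inequality then gives $\sum_{k\le\alpha d}\binom dk|w|^{2k}\le e^{2d(\psi(w)-\alpha^2)}$. By the Cauchy-Schwarz inequality, (2.1) and (2.6),
$$|h|\preceq e^{d(\psi+\kappa/2)}\ \text{ on }\mathbb C,\qquad|h|\preceq e^{d(\psi+\kappa/2-\eta)}\ \text{ on }|w|\ge r_0.\tag{3.1}$$

Take a small fixed $\epsilon>0$, and put $j=\lfloor\epsilon d\rfloor$, $n=j+2|F|$,
$$R(w)=\frac{w^j\prod_{i\in F}(w-x_i)^2}{(w+t_*)^n},\qquad T(w)=T_d(2w-1).$$
Let $\Pi$ be the principal part of $hR/T$ at $-t_*$. The real rational function $\phi=hR-T\Pi$ has no finite pole and is $O(|w|^d)$ at infinity. So $\phi\in\mathcal P_d$.

We have $|R|\le(5/\epsilon)^n$ for $|w+t_*|\ge\epsilon$, and $|R|\le r_0^j$ for $|w|\le r_0$. On the circle $|w+t_*|=\epsilon$ we have $|T|\ge e^{dg}/4$ and $\psi-g\le-\kappa_*/2+C\epsilon$. If $\epsilon$ is small enough, (3.1) and Cauchy's formula on this circle give
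$$|\Pi(w)|\le e^{d(\kappa-\kappa_*-\eta)/2}\qquad\text{for }|w+t_*|\ge2\epsilon .$$
In that region $|T\Pi|\le e^{d(\psi+\kappa/2-\eta/2)}$. The same bound holds there for $|hR|$, except on $|w|\le r_0$, where $|hR|\preceq r_0^je^{d(\psi+\kappa/2)}$. On the disc $|w+t_*|\le2\epsilon$ we apply the maximum principle to $\phi$. This loses a factor at most $e^{2\epsilon d}$, because $\psi$ is $\frac12$-Lipschitz.

Require also that $e^{2\epsilon-\eta/2}\le r_0^\epsilon$. Then
$$\|\phi\|_K\preceq r_0^je^{\kappa d/2},\qquad\|\phi-hR\|_\infty\le e^{-\eta d/2}\le r_0^j .$$
Since $\sqrt\lambda\preceq e^{-\kappa d/2}$, (2.5) gives
$$\Big|\sum_k(s_k-\tilde s_k)h(x_k)R(x_k)\Big|\preceq r_0^j .$$
The terms with $k\in F$ vanish. All other terms are nonpositive, because $\partial V$ is monotone. For $k\notin F$ with $x_k\ge\delta$ we have $R(x_k)\ge(\delta/4)^j(4m^3)^{-2|F|}$. Hence $|s_k-\tilde s_k|\,|h(x_k)|\preceq2^{-j}$, and $c=\epsilon/4$ works. ∎

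**Proposition 3.1.** *With probability tending to one, no minimizer is degenerate.*

*Proof.* *Step 1: localized test polynomials.* Put $r=d^{-9/10}$ and $n=\lfloor72^{-2/\delta}d\rfloor$. Let $\nu\sim d^{19/20}$ be an odd integer, and fix an integer $b>10/\theta$. For $\xi=k/n\in[\delta,1-\delta]$ define
$$\Phi_\xi(x)=\frac{x^k(1-x)^{n-k}}{\xi^k(1-\xi)^{n-k}}\left(\frac{T_\nu(x-\xi)}{\nu(x-\xi)}\right)^{2b}.$$
On $X$ we have $0\le\Phi_\xi\le1=\Phi_\xi(\xi)$, and $\Phi_\xi\le1/m$ for $|x-\xi|\ge r/20$. By Bernstein's inequality, $\Phi_\xi\ge1/2$ for $|x-\xi|\le d^{-3/2}$.

The monomials of $\Phi_\xi$ have degrees between $k$ and $2n\le d/2$. Since $e^g<6$ on the unit circle, its coefficient vector has Euclidean norm at most $36^n$. Also $\binom dk\ge(d/k)^k\ge72^{2n}$. So $\|\Phi_\xi\|_K\le2^{-n}$, and (2.5) gives, for every good sample,
$$\Big|\sum_is_i\Phi_\xi(x_i)\Big|\le1.\tag{3.2}$$

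*Step 2: the labels to be changed.* Condition on the inputs. We may assume that they belong to some good sample. Cover $[2\delta,1-2\delta]$ by $O(1/r)$ consecutive closed intervals $J\subset[\delta,1-\delta]$ of length $r$. Let $\mathcal Y_J$ be the set of label vectors for which the sample is good and has a degenerate minimizer. In the Lipschitz case we also require this minimizer to have oscillation at least $1/d$ on $J$. By Proposition 2.2 and Lemma 3.1, it suffices to prove
$$Prob(\mathcal Y_J\mid x_1,\dots,x_m)\le Cd^{-21/20}.\tag{3.3}$$

Choose $\xi_1,\dots,\xi_7\in J\cap n^{-1}\mathbb Z$ at distance at least $r/10$ from each other and from the ends of $J$. Let $F_l$ consist of the index of one sample point from each interval
$$\big(\xi_l+4j\Delta,\ \xi_l+(4j+2)\Delta\big),\qquad0\le j<\lceil\sqrt d\rceil,$$
and let $F=\bigcup_lF_l$. The points indexed by $F$ are more than $2\Delta$ apart.

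Let $y,\tilde y\in\mathcal Y_J$ agree outside $F$, with corresponding minimizers $p,\tilde p$ and $h=p-\tilde p$. For $u=\pm1$ put $S_i(u)=-uV'_+(up(x_i))$. We claim that
$$\sum_{k\notin F,\ x_k\in J}|s_k-\tilde s_k|+\sum_{i\in F}|\tilde s_i-S_i(\tilde y_i)|\le Cd^{1/10}.\tag{3.4}$$

*Step 3: proof of (3.4).* For $V_{ls}$, each summand equals $2|h|$ at the corresponding point. By Lemma 3.2, $|h|\le e^{-cd}$ at the points $x_k\ge\delta$ with $k\notin F$. These points are $2\Delta$-dense in $[\delta,1]$. Markov's inequality on that interval gives $|h|\le2e^{-cd}$ throughout it, and (3.4) follows.

In the Lipschitz case $V''$ is a finite positive measure. For any real $t$, choose $w_0\in J$ with $|p(w_0)-t|\ge1/(2d)$. By (2.2), (2.3) and (2.6), Lemma 2.2 applies to $p-t$ with $M=Cd^{1/10}$, uniformly in $t$. Taking $\varrho=m^{-3}/3$ and using Definition 2.1(ii), we obtain
$$\#\{x\in J:p(x)=t\}+\#\{k:x_k\in J,\ |p(x_k)-t|\le e^{-cd}\}\le Cd^{1/10}.\tag{3.5}$$
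The same holds for $\tilde p$. For $k\notin F$ with $x_k\in J$, Lemma 3.2 gives
$$|s_k-\tilde s_k|\le e^{-cd}+V''\big([y_kp(x_k)-e^{-cd},\ y_kp(x_k)+e^{-cd}]\big).$$
Summing over $k$ and integrating (3.5) against $V''$ bounds the first sum in (3.4).

For $i\in F$, choose $x_k\in(x_i,x_i+2\Delta)$ with $y_k=\tilde y_i$, and put $I_i=[x_i,x_k]$. Then $k\notin F$, the intervals $I_i\subset J$ are disjoint, and
$$|\tilde s_i-S_i(\tilde y_i)|\le V''\big(\tilde y_i\,\tilde p(I_i)\big)+|\tilde s_k-s_k|+V''\big(\tilde y_i\,p(I_i)\big).$$
So (3.5) and the bound on the first sum give the bound on the second.

*Step 4: anti-concentration.* Fix the labels outside $F$, and fix one $y\in\mathcal Y_J$ with these labels, if there is one. Apply (3.2) to $y$ and to any other such $\tilde y$. Points at distance at least $r/20$ from $\xi_l$ contribute $O(1)$, by (2.5). Hence (3.4) gives
$$\Big|\sum_{i\in F_l}\Phi_{\xi_l}(x_i)\big(S_i(\tilde y_i)-s_i\big)\Big|\le Cd^{1/10},\qquad l=1,\dots,7.\tag{3.6}$$
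Here $S_i$ and $s_i$ are fixed. The difference $S_i(1)-S_i(-1)$ equals $4$ for $V_{ls}$, and lies in $[\,|V'(0)|,C\,]$ in the Lipschitz case. Given the inputs, the labels are independent, and each takes either value with probability bounded below.

By the Berry-Esseen theorem, each condition in (3.6) has probability at most $Cd^{1/10-1/4}$. The seven conditions involve disjoint sets of labels. This proves (3.3). ∎

Now let $\eta$ tend to zero slowly with $m$. We conclude that, with probability tending to one, the sample is good and every minimizer satisfies
$$\|p^>\|_K\succeq e^{\kappa d/2}.\tag{3.7}$$
The rest of this section is deterministic. We fix an arbitrary sequence of good samples, with $m\to\infty$, and of minimizers satisfying (3.7).

### 3.2. Estimating $\max|a_i|$

We need a large coefficient away from the origin, because $0\notin G_0$.

**Proposition 3.2.** *With $\delta_1=(\alpha e^{-6}/2)^2$, we have $\max_{x_i\ge\delta_1}|a_i|\succeq e^{\kappa d}$.*

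*Proof.* Let $p=\sum b_kx^k$, $0<\epsilon<\sqrt{\delta_1}/2$, $j=\lfloor\epsilon d\rfloor$, and $\phi=\sum(k/d)^jb_kx^k$. By (3.7),
$$\sum_ia_i\phi(x_i)=\langle p,\phi\rangle_K\succeq\alpha^je^{\kappa d}.\tag{3.8}$$
Now $d^j\phi(x)$ is the $j$th derivative of $t\mapsto p(xe^t)$ at $0$. So Cauchy's estimate and (2.3) give, for $x\in X$ and $r>0$,
$$|\phi(x)|\preceq(\epsilon/r)^j\max_{|t|=r}e^{dg(xe^t)} .$$
By (2.2), $g(xe^t)\le6\sqrt x\,|t|$ for $x\le1/2$ and $|t|\le1/2$. Taking $r=\epsilon/\sqrt{\delta_1}$ gives $|\phi|\preceq(\alpha/2)^j$ on $[0,\delta_1]$. By (2.6), the points of this interval contribute negligibly to (3.8).

Taking $r=\epsilon$ gives $\|\phi\|_\infty\preceq e^{3\sqrt\epsilon\,d}$. Therefore
$$\liminf\frac1d\log\max_{x_i\ge\delta_1}|a_i|\ge\kappa+\epsilon\log\alpha-3\sqrt\epsilon .$$
Let $\epsilon\to0$. ∎

### 3.3. Estimating the number of sign changes

We use the following facts [4, Theorem 4.1.9]. A sequence of subharmonic functions $v_j$ on $\mathbb C$ that is locally uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{loc}$ to a subharmonic function $v$. Whenever $v_j\to v$ in $L^1_{loc}$, the Riesz measures converge vaguely, and
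$$\limsup_j\max_E(v_j-f)\le\max_E(v-f)\tag{3.9}$$
for compact $E$ and continuous $f$. In particular $\limsup v_j(w_j)\le v(w)$ if $w_j\to w$.

Call a sequence of nonzero $h\in\mathcal P_d$ *admissible* if $\|h\|_\infty\preceq1$ and $\|h\|_K\preceq e^{\kappa d/2}$. By (2.1) and (2.3), such a sequence satisfies $\frac1d\log|h|\le U_\kappa+o(1)$.

The next lemma is the usual discretization of a potential.

**Lemma 3.3.** *Let $b>0$, and let $Q-b\psi$ extend continuously to the Riemann sphere. Let $u\le Q$ be subharmonic, invariant under conjugation, and finite at $x_*\in\mathbb R$. For every $\epsilon>0$ there are $n\ge1$ and $R\in\mathcal P_n$, nonnegative on $\mathbb R$, such that*
$$\tfrac bn\log|R|\le Q\ \text{ on }\mathbb C,\qquad\tfrac bn\log R(x_*)\ge u(x_*)-\epsilon .$$

*Proof.* Let $[w,\zeta]=|w-\zeta|e^{-\psi(w)-\psi(\zeta)}$ be the chordal distance. Since $u\le b\psi+C$, we have the Riesz representation
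$$u=b\psi+c_0+b\int\log[\,\cdot\,,\zeta]\,d\beta(\zeta),$$
where $\beta$ is $\mu_u/b$ completed to a probability measure by a mass at $\infty$.

Draw $\zeta_1,\zeta_2,\dots$ independently from $\beta$, and put $L_k(w)=\frac1{2k}\sum_{i\le k}\log([w,\zeta_i][w,\bar\zeta_i])$. Almost surely the symmetrized empirical measures converge weakly to $\beta$, and $L_k(x_*)\to\int\log[x_*,\zeta]\,d\beta$. The kernel $\log[w,\zeta]$ is jointly upper semicontinuous on the compact sphere. Therefore $b\psi+c_0+bL_k\le Q+o(1)$ uniformly.

Finally, $2k(\psi+L_k)=\log|R_k|$, where
$$R_k(w)=\prod_{i\le k,\ \zeta_i\ne\infty}\frac{(w-\zeta_i)(w-\bar\zeta_i)}{1+|\zeta_i|^2}.$$
Take $n=2k$ large and $R=e^{n(c_0-\epsilon/2)/b}R_k$. ∎

Order the centers from left to right, and split them into maximal *runs* on which $a_i$ has constant sign. Let there be $N+1$ runs. Between any two consecutive runs choose a zero of $q$. This gives points $t_1<\dots<t_N$, with $N\le d$.

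**Proposition 3.3.** *The measures $\frac1d\sum_l\delta_{t_l}$ converge weakly to $\omega_\kappa$.*

*Proof.* Let $\sigma$ be a subsequential limit. The sequence $q$ is admissible, and $|q|=1$ at the centers. Passing to a further subsequence, we may assume that $\frac1d\log|q|\to v\le U_\kappa$ in $L^1_{loc}$. We may also assume that the center $\hat x$ at which the maximum in Proposition 3.2 is attained tends to some $x_*\in[\delta_1,1]$. Denote its coefficient by $\hat a$.

Every neighborhood of a point of $\operatorname{supp}\sigma$ eventually contains two of the $t_l$, and hence a center. By (3.9), $v=0=U_\kappa$ on $\operatorname{supp}\sigma$. Since $\sigma\le\mu_v$, Lemma 2.1 gives $\sigma\le\omega_\kappa$. In particular $\sigma$ has a density in $L^{3/2}$, so $P_\sigma(w)=\int\log|w-t|\,d\sigma(t)$ is continuous.

Let $W=\pm\prod_l(x-t_l)$, with the sign chosen so that $a_iW(x_i)\ge0$ for all $i$. Then $\frac1d\log|W|\to P_\sigma$ and $\frac1d\log|q/W|\to v-P_\sigma$ in $L^1_{loc}$. Apply (3.9) to the second sequence, using $|q(\hat x)|=1$ and $v(x_*)\le0$. This gives
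$$\liminf\tfrac1d\log|W(\hat x)|\ge P_\sigma(x_*).\tag{3.10}$$
By (3.9) on $|w|\le2$ and uniform convergence outside that disc, we also have
$$\tfrac1d(\log|W|-N\psi)\le P_\sigma-\sigma(X)\psi+o(1)\quad\text{uniformly on }\mathbb C.\tag{3.11}$$

Suppose that $\gamma=\omega_\kappa-\sigma\ne0$. Choose $0<\delta_2<x_*$ with $\gamma([\delta_2,1])>0$. Let $O$ be the interior of an ellipse with foci $\delta_2$ and $1$, so thin that $\overline O\subset G_\kappa$. Let $H$ be the Green potential of $\gamma|_{[\delta_2,1]}$ in $O$, extended by zero. It is continuous, positive on $O$, and its distributional Laplacian is at least $-2\pi\gamma$. Thus, for small $\epsilon\in(0,1)$,
$$u=U_\kappa+\epsilon H-P_\sigma\ \text{ is subharmonic},\qquad u\le Q:=\psi+\tfrac\kappa2-P_\sigma .$$

Apply Lemma 3.3 with $b=1-\sigma(X)>0$ and tolerance $c=\epsilon H(x_*)/2$. It gives a fixed $R\in\mathcal P_n$, nonnegative on $\mathbb R$, with
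$$\tfrac bn\log|R|\le Q,\qquad\tfrac bn\log R(x_*)\ge c-P_\sigma(x_*).$$
Put $j=\lfloor(d-N)/n\rfloor$ and $h=WR^j\in\mathcal P_d$. Then $j/d\to b/n$. By (3.11),
$$\tfrac1d\log|h|-\psi\le\tfrac1d(\log|W|-N\psi)+\tfrac jd(\log|R|-n\psi)\le\tfrac\kappa2+o(1)$$
uniformly on $\mathbb C$. So $\|h\|_K\preceq e^{\kappa d/2}$, while (3.10) gives $|h(\hat x)|\succeq e^{cd}$. All products $a_ih(x_i)$ are nonnegative, and therefore
$$e^{(\kappa+c)d}\preceq\hat a\,h(\hat x)\le\sum_ia_ih(x_i)=\langle p,h\rangle_K\preceq e^{\kappa d}.$$
This contradiction shows that $\sigma=\omega_\kappa$. ∎

### 3.4. Estimating the number of centers

It remains to show that there are only $o(d)$ more centers than runs.

**Lemma 3.4.** *Let $h$ be admissible. Suppose that the counting measures of its zeros in $X$, with multiplicity and divided by $d$, converge weakly to $\nu$, where $\nu\ge\omega_\kappa$ and $\nu\ne\omega_\kappa$. Then along a subsequence,*
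$$\limsup\tfrac1d\log\max_{[\delta',1]}|h|<0\qquad\text{for every }\delta'\in(0,1).$$

*Proof.* This is clear if $\frac1d\log|h|\to-\infty$ locally uniformly. Otherwise take a subsequential limit $v\le U_\kappa$, so that $\mu_v\ge\nu$. On $G_\kappa$ the Riesz measure of $U_\kappa$ is $\omega_\kappa$. Hence $v-U_\kappa$ is subharmonic and nonpositive there.

Suppose that it vanishes identically. Then $\mu_v=\omega_\kappa$ on $(0,1]$. Also $v(0)\ge0$ by upper semicontinuity, so $\mu_v$ has no atom at $0$. This gives $\nu=\omega_\kappa$, which is excluded.

By the maximum principle, $v<0$ on $(0,1]$. Now apply (3.9). ∎

**Proposition 3.4.** *The number of centers is $N+o(d)$.*

*Proof.* If $(t_l,t_{l+1})$ contains a positive run, then $q-1$ equals $-1$ at both ends and vanishes inside. So it has at least two zeros there, counted with multiplicity. The same holds for $q+1$ and negative runs.

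The runs alternate in sign. By Proposition 3.3, every limit of the normalized zero counting measures of $q-1$ or $q+1$ on $X$ is therefore at least $\omega_\kappa$. Both sequences are admissible, and both have modulus $1$ at some $t_l\ge1/2$. By Lemma 3.4 the limits equal $\omega_\kappa$. Thus $q^2-1$ has $2N+o(d)$ zeros in $X$, with limit distribution $2\omega_\kappa$.

Every center is such a zero. All but at most $\sqrt d$ of the intervals $(t_l,t_{l+1})$ have length at most $d^{-1/2}$, and each contains at least two zeros. So all but $o(d)$ centers lie within $d^{-1/2}$ of some $t_l$.

Suppose that, along a subsequence, there are at least $N+3\epsilon d$ centers, with $\epsilon>0$. Let $B$ index one center from each run and $\lfloor\epsilon d\rfloor$ further centers. Then $|B|\le2d$. Put $\mathbf e=(sgn(a_i))_{i\in B}$ and $\hat q=q_{B,\mathbf e}$. Since $q$ belongs to the set defining $\hat q$, this polynomial exists and $\|\hat q\|_K\le\|q\|_K$.

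Choose $\delta'>0$ with $2\omega_\kappa([0,\delta'])<\epsilon/2$. The difference $q-\hat q$ is zero or admissible, and it vanishes at all points indexed by $B$. By Proposition 3.3 and Lemma 3.4, along a further subsequence,
$$|q-\hat q|\le e^{-cd}\quad\text{on }[\delta'/2,1].$$

At least $\epsilon d$ centers $x_i$ with $i\notin B$ lie in $[\delta',1]$ and within $d^{-1/2}$ of some $t_l$. For each of them,
$$|\hat q(x_i)^2-1|\le3e^{-cd},\qquad|\hat q(t_l)^2-1|\ge\tfrac12 .$$
In particular $\hat q$ is nonconstant. By (2.2) and (2.3), Lemma 2.2 applies to $\hat q^2-1$ with $w_0=t_l$, $r=d^{-1/2}$ and $M=9d^{3/4}$. If no zero were within $\exp(-d^{1/5})$ of $x_i$, it would give
$$|\hat q(x_i)^2-1|\ge\tfrac12\exp(-18d^{19/20}),$$
which is false for large $d$. So all these centers lie that close to a zero. This contradicts Definition 2.1(iii). ∎

## 4. SPARSITY RATE

The estimates of Section 3 determine the number and distribution of the centers of (1.1), and the size of their coefficients.

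**Theorem 4.1.** *Assume (A1)-(A3), and suppose that $\min\{\frac1d\log\frac1\lambda,\kappa_*\}\to\kappa$. Then for every $\varphi\in C(X)$ and $\epsilon>0$, with probability tending to one, every minimizer of (1.1) satisfies*
$$\Big|\frac1d\sum_{a_i\ne0}\varphi(x_i)-\int_X\varphi\,d\omega_\kappa\Big|\le\epsilon,\qquad\Big|\frac1d\log\Omega_{\mathbf z}(f_{\mathbf z,\lambda})-\kappa\Big|\le\epsilon .$$

*Proof.* By Propositions 2.2 and 3.1, with probability tending to one the sample is good and all minimizers satisfy (3.7). It suffices to show that both left sides tend to zero along every sequence of such samples and minimizers.

Choose one center from each run. These centers interlace with the $t_l$, so Proposition 3.3 gives them the limit distribution $\omega_\kappa$. By Proposition 3.4 only $o(d)$ centers remain. This proves the first assertion.

A minimizer satisfies $\Omega_{\mathbf z}(f_{\mathbf z,\lambda})=\|a\|_1$. The second assertion thus follows from (2.6) and Proposition 3.2. ∎

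Together with Proposition 2.1, the theorem gives the exact limit on what the choice of $\lambda$ can achieve.

**Corollary 4.1.** *Assume (A1)-(A3), and let $\|a\|_0$ be the number of centers. The following hold in probability, uniformly over minimizers.*

(a) *For every sequence $\lambda\to0$,*
$$\|a\|_0\ge(\omega_0(X)-o(1))\,d\ge(1/6-o(1))\,d .$$
*The constant $\omega_0(X)$ is best possible. It is attained whenever $\log(1/\lambda)=o(d)$.*

(b) *$\|a\|_0/d\to1$ if and only if $\limsup\lambda^{1/d}\le1/\Gamma$.*

(c) *For the parameters $d\asymp m^{1/(1+2\tau)}$ and $\lambda=e^{-4d}$ of* [10, Theorem 4.1],
$$\frac1d\sum_{a_i\ne0}\delta_{x_i}\to\frac{dx}{\pi\sqrt{x(1-x)}},\qquad\Omega_{\mathbf z}(f_{\mathbf z,\lambda})^{1/d}\to\Gamma=19.62\ldots$$

*Proof.* Every subsequence has a further subsequence satisfying (2.4). Apply Theorem 4.1 and Proposition 2.1 to it. For (c), note that $4>\kappa_*$. ∎

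Under (A1) and (A2), the classifier of [10] therefore uses asymptotically as many centers as the dimension of $\mathcal P_d$. Its coefficient norm is also exponentially larger than the bound $2\cdot18^d$ proved there for the regularizing function.

## References

1. C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay and P. Weiss, On representer theorems and convex regularization, *SIAM J. Optim.*, **29** (2019), 1260-1281.
2. V. Duval and G. Peyré, Exact support recovery for sparse spikes deconvolution, *Found. Comput. Math.*, **15** (2015), 1315-1355.
3. S. Floyd and M. Warmuth, Sample compression, learnability, and the Vapnik-Chervonenkis dimension, *Mach. Learn.*, **21** (1995), 269-304.
4. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer-Verlag, Berlin, 1990.
5. M. I. Kadec, On the distribution of points of maximum deviation in the approximation of continuous functions by polynomials, *Uspekhi Mat. Nauk*, **15** (1960), 199-202.
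6. A. B. J. Kuijlaars, Which eigenvalues are found by the Lanczos method?, *SIAM J. Matrix Anal. Appl.*, **22** (2000), 306-321.
7. E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer-Verlag, Berlin, 1997.
8. L. Shi, X. Huang, Y. Feng and J. A. K. Suykens, Sparse kernel regression with coefficient-based $\ell_q$-regularization, *J. Mach. Learn. Res.*, **20** (2019), 1-44.
9. I. Steinwart, Sparseness of support vector machines, *J. Mach. Learn. Res.*, **4** (2003), 1071-1105.
10. H. Z. Tong, D. R. Chen and F. H. Yang, Classification with polynomial kernels and $l^1$-coefficient regularization, *Taiwanese J. Math.*, **18** (2014), 1633-1651.
11. D. X. Zhou and K. Jetter, Approximation with polynomial kernels and SVM classifiers, *Adv. Comput. Math.*, **25** (2006), 323-344.
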